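# Volatility Estimation for Diffusion Processes from Discrete-time and Noisy Observations: No Polynomial Rate when the Drift is Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar diffusion with constant volatility is observed with Gaussian noise of known variance, at times whose spacings are bounded above and below. Its autonomous drift is known only up to a perturbation which is small together with a fixed number of derivatives. Two such models are constructed whose volatilities differ by at least $\exp(-C(\log\log n)^2)$, although the laws of $n$ observations are within $1/n$ in total variation. The construction works around every smooth reference drift with bounded derivatives when the number of observations per subject is bounded. It also covers long trajectories when the primitive of that drift is bounded above. Consequently, no estimator of the volatility has a polynomial rate uniformly over these neighbourhoods, and a likelihood error of order $h$ does not determine the volatility to any power of $h$. For centred periodic drifts and one regularly sampled trajectory, a logarithmic rate is attained.

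**Key-words:** Diffusion process, Homogenization, Low frequency data, Measurement noise, Minimax lower bound, Mixed effects model, Model misspecification, Volatility

## 1 Introduction

Longitudinal data in pharmacokinetics are often described by a stochastic differential equation (SDE) observed with error. Such a model contains a dynamic noise, of intensity $\gamma$, and a measurement noise, of standard deviation $\sigma$. Separating the two is one of the main reasons for using it.

Donnet and Samson (2005) estimate both quantities when the drift is a known function of a random parameter. They replace the SDE by its Euler-Maruyama scheme with step $h$, and their Theorem 3 bounds the resulting likelihood error by a multiple of $h$. They leave identifiability aside. One of their motivations for the dynamic noise is that the drift may be misspecified. It is therefore natural to ask whether $\gamma$ can still be estimated accurately when the drift is only approximately known.

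Polynomial rates are available when the observations are either frequent or exact. With frequent noisy observations, Gloter and Jacod (2001) obtain the rate $n^{-1/4}$, and Munk and Schmidt-Hieber (2010) identify polynomial minimax rates for volatility functions. With exact observations at a fixed time step, Kessler and Sørensen (1999) treat parametric models. Gobet *et al.* (2004) obtain polynomial minimax rates for a reflected diffusion whose two coefficients are both unknown functions (see also Nickl and Söhl, 2017; Chorowski, 2018).

Gaussian noise is known to produce logarithmic rates for a density (Fan, 1991), for the transition density of a hidden Markov chain (Lacour, 2008), and for an unknown noise level (Butucea and Matias, 2005). These results do not settle our question. The noise level may be known, $\gamma$ is a single number, and the hidden law must be exactly that of an SDE with constant volatility. This law depends non-linearly on the drift, so a rapid oscillation of the drift also changes the low frequencies, which survive the noise.

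The closest mechanism comes from homogenization. An oscillating potential reduces the apparent volatility (Lifson and Jackson, 1962), and Pavliotis and Stuart (2007) study the consequences for subsampled estimators. However, homogenization identifies the two models only to leading order, and a large sample can detect the corrections. To our knowledge, no earlier result excludes a polynomial rate for $\gamma$ in the present model.

Our objective is to exclude all polynomial rates. We construct two oscillating potentials which reduce the volatility by different amounts, but whose corrections agree up to an arbitrary order $M$. Their derivatives are only of size $\exp(C\log^2M)$, so $M$ can be a power of $\log n$.

Section 2 describes the model. Section 3 states the lower bound and its consequences, and Section 4 gives an upper bound for comparison. Section 5 treats a pharmacokinetic example and Section 6 discusses the results. The main proof is given in Appendices A and B.

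## 2 Data and Model

### 2.1 Noisy observations of a diffusion process

A subject is observed at times $t_1<\dots<t_J$, with $t_0=0$, according to

$$
\left.\begin{aligned}
Y_j&=Z(t_j)+\varepsilon_j, &\quad \varepsilon_j&\sim_{i.i.d.}\mathcal N(0,\sigma^2),\\
dZ(t)&=F(Z(t))\,dt+\gamma\,dB(t), &\quad Z(0)&=0,
\end{aligned}\right\}\qquad(\mathcal M)
$$

where the errors are independent of the Brownian motion $B$. The law of $(Y_1,\dots,Y_J)$ is denoted $P_{F,\gamma}$.

A *sample of size $n$* consists of at most $n$ independent subjects, each observed at most $n$ times. The times may differ between subjects. This includes every design with $n$ observations in total. We write $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$.

Assumption (**H0**): The noise level $\sigma>0$ is known, and $0<\Delta\le t_j-t_{j-1}\le\bar\Delta$ for all $j$.

### 2.2 Reference model

Fix an integer $s\ge1$ and put

$$\|f\|_s=|f(0)|+\max_{1\le j\le s}\|f^{(j)}\|_\infty .$$

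Let $F_*$ be a reference drift and $\gamma_*>0$ a reference volatility. The following assumptions involve a constant $K$.

Assumption (**H1**): $F_*$ is of class $\mathcal C^{s+1}$ and $\|F_*\|_{s+1}\le K$.

Assumption (**H2**): At least one of the following conditions holds.

1. Every subject is observed at most $K$ times.
2. $\int_0^xF_*(u)\,du\le K$ for all $x\in\mathbb R$.

***Remark* 1** *The first condition is the usual population design. The second covers Ornstein-Uhlenbeck drifts and centred periodic drifts, meaning drifts with period one and mean zero.*

## 3 Lower bound for the estimation of the volatility

### 3.1 Two indistinguishable models

**Theorem 1** *Let assumptions (**H0-H2**) hold. There exist $C$ and $n_0$, depending only on $s,K,\gamma_*,\sigma,\Delta,\bar\Delta$, such that for every $n\ge n_0$ there are two pairs $(F_0,\gamma_0)$ and $(F_1,\gamma_1)$ with the following properties.*

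1. *Each $F_i$ is infinitely differentiable, its derivatives of positive order are bounded, and*
$$\|F_i-F_*\|_s+|\gamma_i-\gamma_*|\le 1/\log n .$$
*If $F_*$ is centred periodic, so are $F_0$ and $F_1$.*

2. *The volatilities satisfy*
$$\gamma_1-\gamma_0\ \ge\ e_n:=\exp\big(-C(\log\log n)^2\big).$$

3. *For every subject observed at most $n$ times,*
$$\|P_{F_0,\gamma_0}-P_{F_1,\gamma_1}\|_{TV}\le n^{-2}.$$

*The pairs do not depend on the observation times, and $\gamma_0,\gamma_1$ do not depend on $F_*$.*

Theorem 1 is proved in Appendix B, using the potentials built in Appendix A. Suppose that two potentials agree to order $m$. We compress them and superimpose them on a common slow oscillation. A very small change of that oscillation in one of the two models then produces agreement to order $2m$. Each doubling costs only a power of $m$.

### 3.2 Consequences

**Corollary 1** *Let assumptions (**H0-H2**) hold and let $R>0$. For $n$ large enough, every estimator $\widehat\gamma$ based on a sample of size $n$ satisfies*

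$$\sup_{\|F-F_*\|_s+|\gamma-\gamma_*|\le R}\mathbb P_{F,\gamma}\big(|\widehat\gamma-\gamma|\ge e_n/2\big)\ \ge\ \frac12-\frac1{2n}.$$

*In particular, the minimax risk is not $O(n^{-c})$ for any $c>0$.*

Proof: The laws of the whole sample under the two pairs are within $1/n$. The events $\{|\widehat\gamma-\gamma_i|<e_n/2\}$ are disjoint, so their probabilities under the respective laws add up to at most $1+1/n$. □

The next result limits what can be deduced from an error bound on the likelihood.

**Corollary 2** *Fix the observation times of one subject, and let (**H0-H1**) hold. For $h$ small enough there are two pairs, converging to $(F_*,\gamma_*)$ in the above norm as $h\to0$, whose likelihoods $p_0,p_1$ and volatilities satisfy*

$$\sup_y|p_0(y)-p_1(y)|\le h^2,\qquad \gamma_1-\gamma_0\ge\exp\big(-C(\log\log(1/h))^2\big).$$

Proof: Both likelihoods are Lipschitz, with a constant depending only on $\sigma$ and $J$. Hence $\|p_0-p_1\|_\infty\le C\|p_0-p_1\|_{L^1}^{1/(J+1)}$. Apply Theorem 1 with $n=\lceil h^{-3(J+1)}\rceil$. □

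The obstruction also occurs for a known drift satisfying the smoothness assumption (A3) of Donnet and Samson (2005), provided that the parameter set is not restricted to a compact set.

**Corollary 3** *Let (**H0**) hold. There is a function $F(x,\phi)$, bounded together with each of its partial derivatives, with the following property. Let each subject have the drift $F(\cdot,\Phi)$, with independent $\Phi\sim\mathcal N(\mu,\omega^2)$. Let $(\mu,\omega,\gamma)$ range over $\mathbb R\times(0,\infty)\times[1/2,2]$. Then $\gamma$ is identifiable, but for samples of size $n$ and every $c>0$,*

$$n^c\,\inf_{\widehat\gamma}\ \sup_{\mu,\omega,\gamma}\ \mathbb E|\widehat\gamma-\gamma|\longrightarrow\infty .$$

Proof: Take $F_*=0$ and $\gamma_*=1$. Choose increasing integers $n_s$ such that, for $n\ge n_s$, Theorem 1 applies with smoothness $s$ and $e_n\ge n^{-1/s}$. For $n_s\le n<n_{s+1}$, let $(F_{n,i},\gamma_{n,i})$ be the corresponding pairs. For each $j\geq0$, all but finitely many of these smooth periodic functions satisfy $\|F_{n,i}^{(j)}\|_\infty\le1$.

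Let $\psi$ be smooth, supported in $(-1/2,1/2)$ and equal to one near zero. Then
$$F(x,\phi)=\sum_{n,i}\psi(\phi-2n-i)F_{n,i}(x)$$
has the required bounds. Take $\mu=2n+i$, and $\omega$ so small that $F(\cdot,\Phi)=F_{n,i}$ with probability at least $1-n^{-2}$. The two sample laws are then within $3/n$, so the risk is at least $n^{-1/s}/8$.

Finally, the drift is bounded, so $\log\mathbb Ee^{uY_1}=u^2(\gamma^2t_1+\sigma^2)/2+O(|u|)$. This identifies $\gamma$. □

## 4 Upper bound for periodic drifts

The following result uses standard plug-in arguments and is included only for comparison.

**Theorem 2** *Let one subject be observed at the times $j\Delta$, $1\le j\le n$, with $\sigma\ge0$ known. There is an estimator such that, uniformly over $\gamma\in[1/2,2]$ and over centred periodic $F$ with $\|F\|_s\le R$,*

$$\mathbb E|\widehat\gamma-\gamma|\le\begin{cases}C(\log n)^{-(s+1)}&\text{if }\sigma>0,\\ C(\log n)^{3/2}n^{-1/2}&\text{if }\sigma=0.\end{cases}$$

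Proof: The drift is bounded, so the sampled chain modulo one satisfies Doeblin's condition uniformly over the class. Its invariant density $f\propto\exp(2\gamma^{-2}\int_0^xF)$ is uniformly bounded below and bounded in $\mathcal C^{s+1}$. Put $\kappa=\int_0^11/f$ and $D=\gamma^2/\kappa$. We estimate these two factors.

Let $\Sigma(x)=\kappa^{-1}\int_0^x1/f$. Then $\Sigma(x)-x$ is periodic, and $\Sigma(Z)$ is a martingale whose bracket has stationary mean rate $D$. Let $v_l$ be the stationary mean of $(Y_{j+l}-Y_j)^2$. It follows that $v_l/l\to D\Delta$.

The stationary increments of $Y$ are centred with geometrically decaying covariances, and $v_{l+1}-v_l$ is the sum of these covariances over the lags $-l,\dots,l$. Thus $v_{l+1}-v_l=D\Delta+O(e^{-cl})$. The variables $(Y_{j+l}-Y_j)^2$ have second moments $O(l^2)$ and decorrelate geometrically beyond lag $l$. Their empirical mean therefore estimates $v_l$ with mean square error $O(l^3/n)$. With $l=\lceil C\log n\rceil$ we obtain
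$$\mathbb E|\widehat D-D|\le C(\log n)^{3/2}n^{-1/2}.$$

Next, set
$$\widehat f(x)=\frac1n\sum_{j=1}^n\sum_{|k|\le k_n}e^{2\pi^2\sigma^2k^2}e^{2\pi\mathrm ik(x-Y_j)},\qquad \widehat\kappa=\int_0^1\psi(\widehat f),$$
where $\psi''$ is bounded and $\psi(u)=1/u$ on an interval containing the possible values of $f$. Each retained Fourier coefficient has root mean square error $O(\eta)$, where $\eta=e^{2\pi^2\sigma^2k_n^2}n^{-1/2}$. By Taylor's formula,
$$|\widehat\kappa-\kappa|\le\Big|\int_0^1(\widehat f-f)f^{-2}\Big|+C\|\widehat f-f\|_{L^2}^2 .$$
Both $f$ and $f^{-2}$ are bounded in $H^{s+1}$, so $\mathbb E|\widehat\kappa-\kappa|\le C(k_n^{-2(s+1)}+\eta+k_n\eta^2)$.

Take $k_n=\sqrt{\log n}/(4\pi\sigma)$ if $\sigma>0$, and $k_n=n^{1/4}$ otherwise. Project $\widehat D$ and $\widehat\kappa$ on a fixed compact interval of $(0,\infty)$ containing the true values, and put $\widehat\gamma^2=\widehat D\widehat\kappa$. □

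By Theorem 1 with $F_*=0$ and $\gamma_*=1$, the minimax risk on this class for $\sigma>0$ lies between $(\log n)^{-C\log\log n}$ and $C(\log n)^{-(s+1)}$.

## 5 Theophyllin pharmacokinetic example

The one compartment model used by Donnet and Samson (2005) has the form
$$dZ=\big(u(t,\phi)-K_e(\phi)Z\big)dt+\gamma\,dB,$$
where $\phi$ is the random parameter of the subject and $u$ is the absorption input. Let $z(t,\phi)$ be the solution for $\gamma=0$ with the same initial value. Then $Z-z$ follows the SDE of model $\mathcal M$ with drift $F_*(x)=-K_ex$.

Assume (**H0**) and $0\le K_e(\phi)\le K$. This requires truncating the usual log-normal distribution of $K_e$. Theorem 1 then applies uniformly in $\phi$, with the same two volatilities, and its construction is measurable in $\phi$. It gives drifts
$$u(t,\phi)-K_e(\phi)x+f_i\big(x-z(t,\phi),\phi\big),\qquad\|f_i(\cdot,\phi)\|_s\le1/\log n,$$
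whose volatilities differ by at least $e_n$ and whose sample laws are within $1/n$. This remains true if all the individual parameters are revealed to the statistician.

## 6 Discussion

With discrete-time and noisy observations, a polynomial rate for the dynamic noise relies on the assumed form of the drift. Under (**H0-H2**), every such rate is lost as soon as the drift may vary in an arbitrarily small ball of finite smoothness. This is a property of the data, so a finer Euler grid, exact simulation or a better sampler cannot remove it.

Our lower and upper bounds do not match: the exponent of $\log n$ differs by a factor of order $\log\log n$. The exact minimax rate remains open. The constants are large, and no claim is made about samples as small as the Theophyllin dataset.

## A Construction of the oscillating potentials

Put $r=s+1$. In this appendix, constants $C$ depend only on $r$ and may change from line to line.

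We use the iterated integrals of Chen (1957) and a quantitative form of the Lie bracket argument of control theory (Sussmann and Jurdjevic, 1972). Raising an order recursively is also a familiar idea in composition methods (Suzuki, 1990).

### A.1 Statement

A *profile* is a function $V:[0,1]\to[-2,2]$ whose extension by zero belongs to $W^{r,\infty}(\mathbb R)$. An example is $\chi(x)=(4x(1-x))^r$. Profiles are extended periodically when evaluated outside $[0,1]$, and $\operatorname{Var}V$ is the variance under the uniform law on $[0,1]$.

A *medium* of length $T$ is a function $\rho(x,a)=\sum_{j\ge0}\rho_j(x)a^j$, $x\in[0,T]$, with $\rho_0=1$, which is bounded and holomorphic in $a$ for $|a|\le1/10$. A profile defines the medium of length one
$$\rho_V(x,a)=e^{aV(x)}\Big/\int_0^1e^{aV}.$$
For $|a|\le1/10$ we have $|\rho_V|\le2$, hence $|\rho_{V,j}|\le2\cdot10^j$.

Let $p=(A_+,A_-,A_0,b,a)$, where $A_+,A_-,A_0$ are $4\times4$ matrices and $b(x)=\sum_{i=1}^{2r}b_ix^i$. We denote by $|p|$ the largest modulus of these $49+2r$ scalar variables. Let $U_\rho(p)$ be the value at $T$ of the solution of

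$$U'=U\big(\rho(x,a)e^{b(x)}A_++\rho(x,-a)e^{-b(x)}A_-+A_0\big),\qquad U(0)=I. \tag{1}$$

We write $U_V$ for $U_{\rho_V}$, and $V_0\sim_mV_1$ if $U_{V_0}(p)-U_{V_1}(p)=O(|p|^m)$ at the origin.

**Proposition 1** *For every power of two $M\ge2$ there are profiles $V_0\sim_MV_1$ such that, with $H=\exp(C\log^2M)$,*
$$\|V_i^{(r)}\|_\infty\le H,\qquad\operatorname{Var}V_1-\operatorname{Var}V_0\ge1/H .$$

Since $\int_0^1\rho_V=1$, we have $0\sim_2\chi$. Proposition 1 therefore follows by applying the next result for $m=2,4,\dots,M/2$.

**Proposition 2** *Let $m\ge2$ and $V_0\sim_mV_1$. There are an integer $N\le m^C$ and profiles $\widetilde V_0\sim_{2m}\widetilde V_1$ such that*
$$\|\widetilde V_i^{(r)}\|_\infty\le m^C\big(1+\|V_i^{(r)}\|_\infty\big),\qquad
\operatorname{Var}\widetilde V_1-\operatorname{Var}\widetilde V_0=\frac{\operatorname{Var}V_1-\operatorname{Var}V_0}{N^2}.$$

### A.2 Algebraic encoding

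Let $q=4rm$. Let $\mathcal A$ be the free real associative algebra on letters $X_0,X_1,\dots$, where $X_j$ has weight $j+1$, modulo the words of weight at least $q$. The $\ell^1$ norm of the coefficients is submultiplicative. Let $\mathfrak h$ be the space of Lie polynomials in which the one-letter word $X_0$ has coefficient zero. We write $\operatorname{Ad}_Su=SuS^{-1}$.

The *signature* of a medium is the terminal value of the solution of
$$S'=S\sum_j\rho_j(x)X_j,\qquad S(0)=1.$$
Signatures multiply under concatenation, and their logarithms are Lie polynomials (Chen, 1957). Hence $\operatorname{Ad}_S$ preserves $\mathfrak h$, and $\log(S\widetilde S^{-1})\in\mathfrak h$ for two media of the same length.

**Lemma 1** *Let $S,\widetilde S$ be the terminal values of two equations $S'=S\sum_jc_j(x)X_j$, $S(0)=1$, on intervals of length at most $L$, where $L\ge1$. Suppose that the coefficients, possibly complex, satisfy $|c_j|\le C10^j$. Then $S$, $S^{-1}$ and $\log(S\widetilde S^{-1})$ have norm at most $(CL)^q$.*

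Proof: Give a word of weight $w$ the norm $\lambda^w$, where $\lambda=1/(C'L)$. For $C'$ large, $S^{\pm1}$ and $\widetilde S^{\pm1}$ are within $1/5$ of $1$ in this submultiplicative norm. The logarithm then has norm at most one. Returning to the original norm costs at most $\lambda^{-q}$. □

We now connect signatures with equation (1). Let $\mathcal P$ be the space of $\mathbb R^4$-valued power series in $p$, modulo the terms of degree at least $2m$. Let $\partial$ be the derivation generating the flow
$$p\longmapsto\big(e^{b(x)}A_+,\ e^{-b(x)}A_-,\ A_0,\ b(x+\cdot)-b(x),\ a\big).$$
Thus $\partial A_\pm=\pm b_1A_\pm$ and $\partial b_i=(i+1)b_{i+1}$, with $b_{2r+1}=0$. Define operators on $\mathcal P$ by
$$\mathcal R(X_0)=\partial+A_0+A_++A_-,\qquad\mathcal R(X_j)=a^j\big(A_++(-1)^jA_-\big)\quad(j\ge1).$$

Give $b_i$ weight $i$ and the other variables weight one. Then $\mathcal R(X_j)$ raises the weight by $j+1$, and all monomials of $\mathcal P$ have weight less than $q$. So $\mathcal R$ extends to a representation of $\mathcal A$.

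As operators, $e^{x\partial}A_\pm=e^{\pm b(x)}A_\pm e^{x\partial}$. Differentiating $U(x)e^{x\partial}$ therefore shows that the signature of a medium of length $T$ satisfies

$$\mathcal R(S)=U_\rho(p)\,e^{T\partial}. \tag{2}$$

Let $E=\mathfrak h/(\mathfrak h\cap\ker\mathcal R)$, with the quotient norm. Although the dimension of $\mathcal A$ is exponential in $m$,

$$\dim E\le(\dim\mathcal P)^2\le m^C. \tag{3}$$

### A.3 A chain of bumps controlling every direction

Fix an integer $N\ge50$. No constant below depends on $N$, $V_0$ or $V_1$.

The *bump* of type $i$, length $t$ and height $v$ is the medium
$$e^{av\chi(x/t)}\,\rho_{V_i}(Nx/t,\ a/N),\qquad0\le x\le t .$$
It consists of $N$ *cells* of length $t/N$. A *chain* is a finite sequence $(t_l,v_l)_{l\le L}$. It is *admissible* if $t_l\in[1/2,1]$ and $|v_l|\le1/2$ for all $l$.

Let $S_i(v)$ be the signature of the concatenation of the corresponding bumps of type $i$. Write $S_1=G_1\cdots G_L$, with one factor per bump, and put
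$$D_l=(\partial_{v_l}S_1)S_1^{-1}=\operatorname{Ad}_{G_1\cdots G_{l-1}}\big((\partial_{v_l}G_l)G_l^{-1}\big)\in\mathfrak h .$$

**Lemma 2** *For every linear form $g$ on $\mathfrak h$ there is an admissible chain of $k\le q$ bumps such that $|g(D_k)|\ge q^{-Cq}\|g\|$.*

Proof: Let $\|g\|=1$. By the Dynkin-Specht-Wever theorem (Reutenauer, 1993), a Lie polynomial is unchanged when each word of $k$ letters is replaced by $1/k$ times its right-nested bracket. Hence some bracket $[X_{j_1},[\dots,X_{j_k}]]$ in $\mathfrak h$ has $|g|\ge1$. Exchanging its last two letters if necessary, we may assume $j_k\ge1$.

The signature of a bump of type 1 is a polynomial in $(t,v)$, whose part of weight $w$ has degree at most $w$. It has the form $1+t\sum_jv^j\widetilde X_j+O(t^2)$, where
$$\widetilde X_j=\sum_{i\ge0}\Big(\frac{N^{-i}}{j!}\int_0^1\chi(x)^j\rho_{V_1,i}(Nx)\,dx\Big)X_{j+i}.$$
Since $\rho_{V_1}$ has mean one, $\widetilde X_0=X_0$. For $j\ge1$, put $\kappa_j=\int_0^1\chi^j/j!\ge C^{-j}/j!$. Then
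$$\|\widetilde X_j/\kappa_j-X_j\|\le2\sum_{i\ge1}(10/N)^i\le1/2 .$$
By a Neumann series, each $X_j$ with $j\ge1$ is a combination of the $\widetilde X_i/\kappa_i$, $i\ge j$, with coefficients of total modulus at most two.

Substitute this in the bracket. A non-zero bracket has indices with sum less than $q$. We thus find indices, still with $j_k\ge1$, such that
$$\big|g\big([\widetilde X_{j_1},[\dots,\widetilde X_{j_k}]]\big)\big|\ge q^{-Cq}.$$

For a chain of $k$ bumps, $P=g(D_k)$ is a polynomial of degree less than $q$ in $2k$ variables. Its coefficient of
$$t_1\cdots t_k\,v_1^{j_1}\cdots v_{k-1}^{j_{k-1}}v_k^{j_k-1}$$
is $j_k$ times the value of $g$ on this bracket.

By Markov's inequality for polynomials, each partial derivative multiplies the supremum over the admissible box by at most $4q^2$. Taylor's formula from a point of the box then bounds every coefficient of $P$ by $e^{2k}(4q^2)^q\sup|P|$. Hence $\sup|P|\ge q^{-Cq}$. □

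**Lemma 3** *There is an admissible chain of $L\le m^C$ bumps such that every $y\in E$ can be written, in $E$, as*
$$y=\sum_lu_lD_l,\qquad\max_l|u_l|\le m^{Cm}\|y\|.$$

Proof: Fix $L_0=m^{C_1}$, with $C_1$ to be chosen. Consider an admissible chain of at most $L_0-q$ bumps and a form $g\in E^*$ of norm one. By Lemma 1, $\|g\circ\operatorname{Ad}_{S_1}\|\ge(CL_0)^{-2q}$.

Apply Lemma 2 to this form and append the resulting bumps. The previous vectors $D_l$ are unchanged, and the last new vector $D$ satisfies
$$|g(D)|\ge\delta:=(qL_0)^{-Cq}.$$
Starting from the empty chain, repeat this operation as long as the length allows it and some unit form satisfies $\sum_l|g(D_l)|<\delta/8$.

Consider the convex body
$$\mathcal K=\{y\in E:\|y\|\le\delta/8\}+\sum_l[-1,1]\,D_l .$$
Before an operation, $|g|<\delta/4$ on $\mathcal K$. So $\mathcal K$ and $\mathcal K+D$ are disjoint, and the operation at least doubles the volume.

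By Lemma 1 and Cauchy's inequality in $v_l$, the body stays in a ball of radius $(CL_0)^{Cq}$. There are therefore at most $Cq\dim E\,\log(qL_0)$ operations, each adding at most $q$ bumps. By (3), the length restriction is never reached if $C_1$ is large enough.

At the end, $\sum_l|g(D_l)|\ge\delta/8$ for every unit form. By separation, $\sum_l[-1,1]D_l$ contains the ball of radius $\delta/8$. □

### A.4 Proof of Proposition 2

Take the chain of Lemma 3. Denote its heights by $v^*$ and its total length by $T$. The chain depends on $N$, but its bounds do not.

1. *Comparison on one cell.* Parametrize a cell of a bump of length $t$ by $x\in[0,1]$. On this cell the function $v\chi$ takes the form $w_0+\omega(x)/N$. Here $|w_0|\le1$, and $\omega$ is a polynomial of degree at most $2r$ with $\omega(0)=0$ and coefficients bounded by $C$.

   For $z>0$, let $C_i(z)$ be the signature of the medium of length $tz$ given in this parametrization by
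   $$e^{a(w_0+z\omega(x))}\rho_{V_i}(x,za).$$
   It is a polynomial in $z$, and $C_i(1/N)$ is the signature of the cell of type $i$. By (2),
   $$\mathcal R(C_i(z))=U_{V_i}\big(tze^{aw_0}A_+,\ tze^{-aw_0}A_-,\ tzA_0,\ b(tz\,\cdot)+za\omega,\ za\big)\,e^{tz\partial}.$$
   Every argument of $U_{V_i}$ is divisible by $z$. Since $V_0\sim_mV_1$, the two operators agree modulo $z^m$.

   Write $\log(C_0(z)C_1(z)^{-1})=\sum_kd_kz^k$, with $d_k\in\mathfrak h$. Then $\mathcal R(d_k)=0$ for $k<m$. Lemma 1 on the complex circle $|z|=1$ gives $\|d_k\|\le C^q$. Thus $d=\sum_{k\ge m}d_kN^{-k}$ satisfies
   $$\mathcal R\big(C_0(1/N)\big)=\mathcal R\big(e^dC_1(1/N)\big),\qquad\|d\|\le2C^qN^{-m}.$$

2. *Comparison on the chain.* Multiply these identities over the $LN$ cells and move the factors $e^d$ to the left. Each $d$ is conjugated by the signature of an initial segment of the chain of type 1. By Lemma 1, the conjugated elements have total norm at most $m^{Cm}N^{1-m}$.

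   If this bound is at most $1/4$, the logarithm $y\in\mathfrak h$ of the product of their exponentials satisfies
   $$\mathcal R(S_0(v^*))=\mathcal R\big(e^yS_1(v^*)\big),\qquad\|y\|\le2m^{Cm}N^{1-m}. \tag{4}$$

3. *Correction of the heights.* Let $\Xi(v)$ be the class in $E$ of $\log(S_1(v)S_1(v^*)^{-1})$. Then $\Xi(v^*)=0$, and $d\Xi(v^*)$ has columns $D_l$.

   Choose $\Gamma=m^{Cm}$ at least as large as the constant of Lemma 3. By Lemma 1 for complex $|v_l|\le2$ and Cauchy's inequality, we may also assume that $\Gamma$ bounds the second derivative of $\Xi$ on $\{|v|_\infty\le1\}$. Since $m-1\ge m/2$, we can now fix $N\le m^C$ such that (4) holds with $\|y\|\le1/(4\Gamma^3)$.

   Starting from $v^*$, iterate $v\mapsto v+u$, where
   $$d\Xi(v^*)u=y-\Xi(v),\qquad|u|_\infty\le\Gamma\|y-\Xi(v)\|.$$
   By induction, the iterates stay within $2\Gamma\|y\|\le1/(2\Gamma^2)$ of $v^*$, and the residual is at least halved at each step. The limit $v$ satisfies $|v|_\infty\le1$ and $\Xi(v)=y$ in $E$. Therefore
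   $$\mathcal R(S_1(v))=\mathcal R(S_0(v^*)). \tag{5}$$

4. *Normalization.* Let $\widehat\rho_0$ be the medium of type 0 with heights $v^*$, and $\widehat\rho_1$ the medium of type 1 with heights $v$. By (2) and (5), $U_{\widehat\rho_0}-U_{\widehat\rho_1}=O(|p|^{2m})$.

   We can write
   $$\widehat\rho_i(Tx,a)=e^{a\widetilde V_i(x)}\Big/\int_0^1e^{aV_i/N},$$
   where $\widetilde V_i$ concatenates the functions $v_l\chi(x/t_l)+V_i(Nx/t_l)/N$, with the respective heights, and is rescaled to $[0,1]$. It is a profile. It has the announced derivative bound because $t_l\ge1/2$ and $T,N\le m^C$.

   Put
   $$c_i(a)=\int_0^T\widehat\rho_i(x,a)\,dx=T\int_0^1e^{a\widetilde V_i}\Big/\int_0^1e^{aV_i/N}.$$
   Set $A_-=A_0=0$ and $b=0$ in (1) and compare the terms linear in $A_+$. This gives $c_0(a)-c_1(a)=O(a^{2m-1})$. Moreover,
   $$U_{\widetilde V_i}(p)=U_{\widehat\rho_i}\big(A_+/c_i(a),\ A_-/c_i(-a),\ A_0/T,\ b(\cdot/T),\ a\big).$$
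   Hence $\widetilde V_0\sim_{2m}\widetilde V_1$.

   Finally, the coefficient of $a^2$ in $\log c_i(a)$ is $\frac12(\operatorname{Var}\widetilde V_i-N^{-2}\operatorname{Var}V_i)$. It is the same for both values of $i$, because $2m-1\ge3$. □

## B Proof of Theorem 1

Constants may now depend on all the quantities listed in Theorem 1, and $n$ is large. By changing the unit of time, we assume $\gamma_*=1$.

Let $M$ be the power of two in $[\log^3n,2\log^3n)$, and take $V_0,V_1,H$ from Proposition 1. A quantity is *moderate* if it is at most $\exp(C\log^2n)$, and *negligible* if it is at most $e^{-cM}$ for some constant $c>0$. The product of a moderate and a negligible quantity is negligible. The sign $\approx$ denotes a negligible difference, uniformly in all the variables involved.

### B.1 The two models

Let $\Psi(x)=-2\int_0^xF_*$. On each cell of the lattice $\mathbb Z/M$, let $\bar\Psi$ be the polynomial of degree at most $2r-1$ which matches $\Psi,\dots,\Psi^{(r-1)}$ at both ends. This interpolation reproduces polynomials of degree $r$. By Taylor's formula and (**H1**),
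$$\|(\bar\Psi-\Psi)^{(j)}\|_\infty\le C/M\qquad(0\le j\le r).$$

Put $a=M^{-r-1}/H$ and
$$\alpha_i(x)=\rho_{V_i}(Mx,a)e^{\bar\Psi(x)},\qquad\nu_i(x)=\rho_{V_i}(Mx,-a)e^{-\bar\Psi(x)} .$$
The product $\alpha_i\nu_i$ is constant. Consequently $\mathcal L_if=(f'/\alpha_i)'/(2\nu_i)$ generates an SDE with constant volatility, whose coefficients are
$$\gamma_i^2=\int_0^1e^{aV_i}\int_0^1e^{-aV_i},\qquad F_i(x)=-\frac{\gamma_i^2}2\big(\bar\Psi'(x)+aMV_i'(Mx)\big).$$

We have $\gamma_i^2=1+a^2\operatorname{Var}V_i+O(a^4)$. Thus $\gamma_1^2-\gamma_0^2\ge a^2/(2H)$, which proves part 2. Also $\|F_i-F_*\|_s+|\gamma_i-1|\le C/M$, and centred periodicity is preserved.

To obtain part 1, convolve $F_i$ with a smooth probability density supported in $[-n^{-3},n^{-3}]$. This preserves the last two properties and makes all derivatives of positive order bounded. It changes $F_i$ uniformly by $O(n^{-3})$. By Girsanov's theorem and Pinsker's inequality, the law of one subject changes by $O(n^{-5/2})$. It is therefore enough to prove part 3 before smoothing, with the bound $O(n^{-3})$.

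### B.2 Localization

We choose an interval $\mathcal I\ni0$ with integer endpoints and moderate length, on which $|\bar\Psi|+|\bar\Psi'|\le C\log^2n$. Each process must leave $\mathcal I$ before $t_J$ with probability $O(n^{-3})$.

Under (**H2**-1), take the endpoints $\pm\lceil\log n\rceil$. The horizon is bounded and $|F_i(x)|\le C(1+|x|)$. Gronwall's lemma gives an exit probability at most $Ce^{-c\log^2n}$.

Under (**H2**-2), take on each side the first integer $x$ such that $|\int_0^xe^\Psi|\ge n^4$. Since $\Psi$ is bounded below, the length is $O(n^4)$. Every point of $\mathcal I$ is within distance two of a point where $\Psi\le4\log n$. Since $\Psi''$ is bounded, $|\Psi'|^2\le C(\Psi+C)$, so $\sqrt{\Psi+C}$ is Lipschitz. The required bounds on $\bar\Psi$ and $\bar\Psi'$ follow.

For the exit probability in this second case, let $\Sigma_i(x)=\int_0^x\alpha_i$. Let $\varphi\ge0$ be smooth with $\varphi(u)=|u|$ for $|u|\ge1$. Then $\mathcal L_i(\varphi\circ\Sigma_i)\le C$, while $\varphi\circ\Sigma_i\ge cn^4$ at the endpoints. Optional stopping gives an exit probability at most $C(1+t_J)n^{-4}=O(n^{-3})$.

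We may thus replace both processes by their versions reflected in $\mathcal I$. Let $\mathcal H_i=L^2(\mathcal I,\nu_i\,dx)$, and let $\mathcal D_i=-2\mathcal L_i$ with Neumann boundary conditions. This operator is self-adjoint, with form $\mathcal E_i(f,g)=\int f'g'/\alpha_i$. The transition semigroup is $P_{i,t}=e^{-t\mathcal D_i/2}$.

The weights $\alpha_i,\nu_i$ and their inverses are moderate. By the min-max principle, the number of eigenvalues below
$$\Lambda=M^2/400$$
is moderate. By Sobolev's inequality, $\|f\|_\infty$ is at most a moderate multiple of $\|(1+\mathcal D_i)^{1/2}f\|$. In particular, normalized eigenfunctions with eigenvalue at most $\Lambda$ are moderate. For $t\ge\Delta/4$, so are the norms of $P_{i,t}$ from $L^2$ to $L^\infty$ and from $L^1$ to $L^2$.

### B.3 Comparison on one cell

The functions $U_{V_i}$ are holomorphic and bounded by $C$ for $|p|\le1/10$. By Schwarz's lemma,

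$$|U_{V_0}(p)-U_{V_1}(p)|\le C2^{-M}\qquad\text{for }|p|\le1/20. \tag{6}$$

Rescale a cell $[x_0,x_0+1/M]\subset\mathcal I$ to $[0,1]$, and put $b(x)=\bar\Psi(x_0+x/M)-\bar\Psi(x_0)$. The coefficients of $b$ are $O(\log^2n/M)$, hence at most $1/20$. Write $\rho_\pm=\rho_{V_i}(\cdot,\pm a)e^{\pm b}$, so that $\rho_\pm\in[1/2,2]$. The equation $-2\mathcal L_iu=M^2\lambda u$ becomes
$$u'=\rho_+w,\qquad w'=-\lambda\rho_-u .$$
In the original variable, the flux $u'/\alpha_i$ equals $Me^{-\bar\Psi(x_0)}w$.

Let $\mathsf T_\lambda(x)$ be the matrix whose rows are the solutions $(u_{k,\lambda},w_{k,\lambda})$, $k=1,2$, with $\mathsf T_\lambda(0)=I$. Its determinant is one.

Let $0\le\lambda,\lambda'\le1/400$ and $|\zeta|\le1/20$. Denoting by $E_{kl}$ the elementary $2\times2$ matrices, take in (1)

$$A_+=\begin{pmatrix}E_{21}&0\\0&E_{21}\end{pmatrix},\quad
A_-=\begin{pmatrix}-\lambda E_{12}&E_{12}\\0&-\lambda'E_{12}\end{pmatrix},\quad
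A_0=\begin{pmatrix}\mathrm i\zeta I&0\\0&0\end{pmatrix}.$$

After conjugation by $\operatorname{diag}(20^{-2},20^{-3},1,20^{-1})$, all entries have modulus at most $1/20$. So (6) applies, with a larger constant.

The diagonal blocks of $U_{V_i}$ are $e^{\mathrm i\zeta}\mathsf T_\lambda(1)$ and $\mathsf T_{\lambda'}(1)$. Its upper right block is
$$\Big(\int_0^1e^{\mathrm i\zeta x}\rho_-\,\mathsf T_\lambda E_{12}\mathsf T_{\lambda'}^{-1}\,dx\Big)\mathsf T_{\lambda'}(1).$$
Up to signs, the entries of $\mathsf T_\lambda E_{12}\mathsf T_{\lambda'}^{-1}$ are the four products $u_{k,\lambda}u_{l,\lambda'}$. Thus the quantities

$$\mathsf T_\lambda(1)\qquad\text{and}\qquad\int_0^1e^{\mathrm i\zeta x}u_{k,\lambda}u_{l,\lambda'}\,\rho_-\,dx \tag{7}$$

differ negligibly between the two models.

The Picard series gives $u_{2,\lambda}(1)\ge1/4$. The solution with boundary values $c_0,c_1$ is therefore well defined and equals
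$$c_0u_{1,\lambda}+\frac{c_1-c_0u_{1,\lambda}(1)}{u_{2,\lambda}(1)}\,u_{2,\lambda}. \tag{8}$$

### B.4 Transfer of eigenfunctions

Let $e$ be a normalized eigenfunction of one model, with eigenvalue $\lambda\le\Lambda$. Let $\widetilde e$ be the continuous function with the same lattice values which solves, on each cell, the equation of the other model with the same $\lambda$. By (8) it is moderate.

By (7) and (8), the one-sided fluxes of $e$ and $\widetilde e$ at lattice points differ negligibly. The flux of $\widetilde e$ therefore has negligible jumps and negligible boundary values.

Let $\mathcal D,\mathcal E$ refer to the other model. Integration by parts shows that $|\mathcal E(\widetilde e,f)-\lambda\langle\widetilde e,f\rangle|$ is at most a negligible multiple of $\|f\|_\infty$. Hence $(1+\mathcal D)^{-1/2}(\mathcal D-\lambda)\widetilde e\approx0$ in $L^2$. By the spectral theorem and Sobolev's inequality,

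$$\varphi(\mathcal D)\widetilde e\approx\varphi(\lambda)\widetilde e\quad\text{in }L^2\text{ and uniformly}, \tag{9}$$

whenever $\sup_{u\ge0,\,u\neq\lambda}(1+u)|\varphi(u)-\varphi(\lambda)|/|u-\lambda|$ is moderate. This holds for $\varphi(u)=e^{-tu/2}$ with $t\le\bar\Delta$. It also holds for $\varphi=\mathbf 1_{[0,\Lambda]}$ if $\lambda\le\Lambda/2$.

Let $G_y$ be multiplication by $x\mapsto g_\sigma(y-x)$, where $g_\sigma$ is the density of the noise. The Fourier transform of $g_\sigma$ has negligible integral outside $[-M/20,M/20]$. Let $e$ and $f$ be normalized eigenfunctions of $\mathcal D_0$ and $\mathcal D_1$ respectively, with eigenvalues at most $\Lambda$. Summing (7) over the cells, with the coefficients (8), gives

$$\langle e,\widetilde f\rangle_0\approx\langle\widetilde e,f\rangle_1,\qquad
\langle e,G_y\widetilde f\rangle_0\approx\langle\widetilde e,G_yf\rangle_1 . \tag{10}$$

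Define a linear map $\Theta:\mathcal H_1\to\mathcal H_0$ by $\Theta f=\widetilde f$ on the eigenfunctions with eigenvalue at most $\Lambda$, and by zero on the others. Its norm is moderate and $\Theta1=1$. Put $\delta=\Delta/2$ and $\ell_if=(P_{i,\delta}f)(0)$. The following relations hold in operator norm.

(a) $P_{0,t}\Theta\approx\Theta P_{1,t}$ for $t\le\bar\Delta$. This is (9), applied to a moderate number of eigenfunctions.

(b) $\ell_0\Theta\approx\ell_1$. Below $\Lambda$ this follows from (9) and $\widetilde f(0)=f(0)$. Above $\Lambda$, the norm of $\ell_1$ is at most a moderate multiple of $e^{-\delta\Lambda/4}$.

(c) $P_{0,t}(G_y\Theta-\Theta G_y)P_{1,\delta}\approx0$ for $t\ge\delta$. The semigroups make the high eigenvalues negligible. It thus suffices to consider the matrix elements between $e$, with eigenvalue at most $\Lambda/2$, and $f$, with eigenvalue at most $\Lambda$. By (10) and (9),
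$$\Theta^*e\approx\mathbf 1_{[0,\Lambda]}(\mathcal D_1)\widetilde e\approx\widetilde e .$$
Using (10) again,
$$\langle e,G_y\Theta f\rangle_0\approx\langle\widetilde e,G_yf\rangle_1\approx\langle e,\Theta G_yf\rangle_0 .$$

### B.5 Comparison of the likelihoods

Put $Q_{i,j}=P_{i,\,t_j-t_{j-1}-\delta}\,G_{y_j}P_{i,\delta}$. By (a) and (c), $Q_{0,j}\Theta\approx\Theta Q_{1,j}$.

The likelihood of the reflected model $i$ is $p_i(y)=\ell_iQ_{i,1}\cdots Q_{i,J}1$. Write
$$\phi_j=\ell_0Q_{0,1}\cdots Q_{0,j-1},\qquad\psi_j=Q_{1,j+1}\cdots Q_{1,J}1 .$$
Since $\Theta1=1$,

$$p_0(y)-p_1(y)=(\ell_0\Theta-\ell_1)\psi_0+\sum_{j=1}^J\phi_j\,(Q_{0,j}\Theta-\Theta Q_{1,j})\,\psi_j . \tag{11}$$

The functional $\phi_j$ applies $P_{0,\delta}$ and then integrates against a positive measure of mass $p_0(y_1,\dots,y_{j-1})$. Its norm therefore has a moderate integral over $y_1,\dots,y_{j-1}$.

The function $\psi_j$ is the image of a non-negative function under $P_{1,\delta}$, so its $L^2$ norm is at most a moderate multiple of its $L^1$ norm. For each $x$, $\psi_j(x)$ is a probability density in $y_{j+1},\dots,y_J$. Hence $\|\psi_j\|$ has a moderate integral over these variables.

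Integrate the modulus of (11) over the set where every $y_j$ is within distance $M$ of $\mathcal I$. In the $j$-th term, the remaining variable $y_j$ contributes a moderate length. Each of the $J+1\le n+1$ terms is therefore negligible. The complement of this set has negligible probability under both reflected models.

The reflected observation laws are thus at negligible distance in total variation. Adding the localization error $O(n^{-3})$ and the smoothing error $O(n^{-5/2})$ proves part 3. □
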